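# Exact posterior contraction rates for sieve–Dirichlet priors in the Shape Invariant Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Shape Invariant Model, one observes $n$ randomly translated copies of a shape $f^0$ in white noise of fixed level. The law $g^0$ of the translations is unknown. For shapes of smoothness $s\ge1$, Bontemps and Gadat combined a Gaussian sieve prior with a Dirichlet process, and bounded the Hellinger contraction rate of the posterior by $n^{-\min\{s/(2s+2),\,3/8\}}\log n$.

We determine the exact worst-case rate of this posterior over a Besov-type ball of shapes, when the Fourier coefficients of $g^0$ are $O(|k|^{-\nu})$ with $\nu\ge0$. It is $(\log^\rho n/n)^{r/(2r+2)}$, where $r=s+\min(s,\nu)$ and $\rho$ is a parameter of the prior. The lower bound holds at a pair $(f^0,g^0)$ that does not depend on $n$. Thus the exponent $s/(2s+2)$ is sharp for this prior when $g^0$ is arbitrary, the ceiling $3/8$ is absent, and the Dirichlet process exploits the smoothness of $g^0$. The result extends to a family of priors and identifies the true saturation caused by shrinkage.

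We also give two examples. In the first, polynomially inflated credible balls miss the truth along a subsequence. In the second, replacing a suitable sieve prior by the true shape slows the posterior down by a power of $n$.

## 1. Introduction

This work concerns the Shape Invariant Model (SIM), in which every observed curve is a noisy translate of one common shape. It is the simplest deformable template model, and it describes signals recorded with an uncontrolled delay, such as heartbeats.

Most of the theory deals with recovering the shape. Bigot and Gadat [5] obtained minimax rates when the law of the translations is known. Under the name of multi-reference alignment, the model was later analysed through its moments [1, 4], in high dimension [8], and by deconvolution [2]. The nonparametric Bayesian treatment, with an unknown law of translations, is due to Bontemps and Gadat [6]. Their Theorem 2.2 gives the rate $n^{-\min\{s/(2s+2),3/8\}}\log n$ for the law of a curve. We know of no sharper analysis of their posterior, and of no lower bound for it.

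Their discussion raises three questions.

1. They suggest that the denominator $2s+2$ may reflect the presence of two unknown functions. Is the exponent sharp, and is this its origin?
2. Their adaptive rate stops improving at $s=3$. Does the posterior itself stop improving?
3. For smooth $g^0$ they abandon the Dirichlet process for a prior that depends on the smoothness. Does estimating the law of a curve require this change?

We answer all three with matching upper and lower bounds. The exponent is sharp for arbitrary $g^0$, and it comes from the tail of the prior on the number of frequencies. Nothing happens at $s=3$. For smooth $g^0$, the Dirichlet process gives a rate polynomially faster than the one stated in [6, Theorem 2.3] for the tailored prior.

The standard prior mass condition of [10] cannot give these results, because for this prior it fails below $n^{-3/8}$ (Remark 3.1). We use two features of the model instead. First, given the frequency cut-off, the posterior is that of a correctly specified model. Second, the Gaussian prior penalises the energy $\|f\|^2$, and a loss of energy is easy to detect even when the shape is hard to recover.

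Several tools are borrowed. Ratios of prior masses appear in [10, Theorem 2.4], and lower bounds through prior mass in Castillo [7]. Discretising a mixing law by moment matching follows [11] and [6]. Our $\chi^2$ bound is a variant of the moment expansions in [1, 4]. Sieve priors and their credible sets are studied in [3, 16], and rescaled Gaussian priors in conjugate models in [14]. Upper bounds for Dirichlet mixtures of a fixed non-smooth kernel are given in [9].

Section 2 describes the model and states the results. Section 3 proves the upper bound, and Section 4 treats the lower bounds and the examples. Section 5 gives concluding remarks. Standard facts and technical proofs are gathered in the appendices.

## 2. Model, notations and main results

### 2.1. Statistical settings

**Shape Invariant Model.** We observe
$$dY_j(x)=f^0(x-\tau_j)\,dx+dW_j(x),\qquad x\in[0,1],\quad j=1,\dots,n.$$
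The shape $f^0$ is complex valued and $1$-periodic. The shifts $\tau_j$ have law $g^0$ on $\mathbb R/\mathbb Z$, the $W_j$ are standard complex Brownian motions, and all these variables are independent.

The law of one curve is $P_{f,g}$, and $P^0=P_{f^0,g^0}$. The sample is denoted by $\mathbf Y$. The Hellinger distance is defined by $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Fourier analysis.** Let $\theta_k$ and $\theta_k^0$ be the Fourier coefficients of $f$ and $f^0$, and let $\hat g_k=\int e^{-2\pi ikt}g(dt)$. Put $(\theta\bullet t)_k=\theta_ke^{-2\pi ikt}$. Given $\tau$, the coefficients $y_k$ of a curve are independent with laws $\mathcal N_{\mathbb C}((\theta\bullet\tau)_k,1)$. With respect to the law $\gamma$ of pure noise, $P_{f,g}$ has density
$$p_{f,g}=\int e_{\theta\bullet t}\,g(dt),\qquad e_x=\exp\big(2\operatorname{Re}\langle x,y\rangle-\|x\|^2\big).$$
We write $f_\ell$ for the truncation of $f$ to the frequencies $|k|\le\ell$, and $P^0_\ell=P_{f^0_\ell,g^0}$.

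**Smoothness classes.** Throughout, $s\ge1$, $\nu\ge0$ and $A\ge1$. Define
$$\mathcal B_s(A)=\Big\{f:\ \|f\|\le A,\ \sum_{|k|\ge x}|\theta_k|^2\le A^2x^{-2s}\ \text{ for all }x>0\Big\},$$
$$\mathcal G_\nu(A)=\big\{g:\ |\hat g_k|\le A|k|^{-\nu}\ \text{ for all }k\ne0\big\}.$$
These classes contain the corresponding Sobolev balls used in [6]. The class $\mathcal G_0(A)$ consists of all probability measures.

### 2.2. Bayesian priors

The prior $\Pi_n$ draws $f$ and $g$ independently.

**Prior on $f$.** Fix $a>1$ and $\rho\ge0$, and put $\psi(\ell)=\ell^a\log^\rho\ell$. A cut-off $\ell\ge1$ is drawn from a fixed law $\lambda$ satisfying
$$e^{-c_1\psi(\ell)}\lesssim\lambda(\ell)\lesssim e^{-c_2\psi(\ell)},\qquad c_1,c_2>0.$$
Given $\ell$, the coefficients $\theta_k$ with $|k|\le\ell$ are independent $\mathcal N_{\mathbb C}(0,\xi_n^2)$, and the others vanish. Call this law $\pi_\ell$. Its precision is
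$$\kappa=\xi_n^{-2}=n^{\mu}(\log n)^{\zeta},\qquad 0\le\mu<1,\quad\zeta\ge0.$$

**Prior on $g$.** It is a Dirichlet process $D_\alpha$ whose finite base measure $\alpha$ has a positive continuous density on $[0,1]$. The total mass of $\alpha$ is $|\alpha|$.

The priors of [6, Theorem 2.2] have $a=2$ and $\rho\in(1,2)$. The adaptive one has $(\mu,\zeta)=(1/4,3/2)$, and the non-adaptive one has $(\mu,\zeta)=(1/(s+1),0)$.

Unless stated otherwise, constants depend only on $s,\nu,A$ and the prior. We always take $n$ large enough, so that in particular $1\le\kappa\le n$.

### 2.3. Main results

#### 2.3.1. The exact contraction rate

Put $r=s+\min(s,\nu)$ and
$$\eta_n=\Big(\frac{\log^\rho n}{n}\Big)^{\frac r{2r+a}},\qquad \delta_n=\Big(\frac\kappa n\Big)^{\frac{4s+1}{4s+2}},\qquad \epsilon_n=\eta_n\vee\delta_n .$$
We also use
$$L_n=\Big\lceil (n/\log^\rho n)^{\frac1{2r+a}}\Big\rceil,\qquad u_\ell=\big(\sqrt{\ell/n}\,\log n\big)\vee\delta_n .$$

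**Theorem 2.1.** *There is a constant $M$ such that*
$$\Pi_n\big\{d_H(P_{f,g},P^0)\le M\epsilon_n\ \text{ and }\ d_H(P_{f,g},P^0_\ell)\le Mu_\ell\ \big|\ \mathbf Y\big\}\longrightarrow1$$
*in probability, uniformly over $(f^0,g^0)\in\mathcal B_s(A)\times\mathcal G_\nu(A)$. Here $\ell$ is the cut-off of $f$.*

**Theorem 2.2.** *For each prior of Section 2.2 and each $(s,\nu,A)$, there are $m>0$ and a pair $(f^0,g^0)\in\mathcal B_s(A)\times\mathcal G_\nu(A)$, both independent of $n$, such that*
$$\Pi_n\big\{d_H(P_{f,g},P^0)\le m\epsilon_n\ \big|\ \mathbf Y\big\}\longrightarrow0\quad\text{in probability.}$$

Since
$$\frac r{2r+a}<\frac{2s}{4s+1}<\frac12\cdot\frac{4s+1}{4s+2},$$
we have $\delta_n=o(\eta_n)$ whenever $\mu\le1/2$. This covers both calibrations of [6].

**Corollary 1.** *For each prior of [6, Theorem 2.2], and for all $s\ge1$ and $\nu\ge0$, the worst-case contraction rate over $\mathcal B_s(A)\times\mathcal G_\nu(A)$ has exact order $(\log^\rho n/n)^{r/(2r+2)}$.*

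We make three comments.

- The exponent is also sharp on the Sobolev classes of [6]. Indeed, the pairs built in Section 4.1 with slightly larger smoothness indices belong to these classes.
- For arbitrary $g^0$ and $\mu\le1/2$, the exponent is $s/(2s+a)$. The constant $2$ added to $2s$ is therefore the tail exponent of $\lambda$.
- Shrinkage limits the rate for large $s$ exactly when $\mu>1/2$. Heuristically, under uniform shifts the data mainly measure the powers $|\theta_k|^2$, and the Gaussian penalty is an $\ell^1$ penalty on these powers (compare [13]). It erases those below $\kappa/n$. There can be about $(n/\kappa)^{1/(2s+1)}$ powers of that size, which gives $\delta_n$.

#### 2.3.2. Credible balls

The second bound in Theorem 2.1 allows the posterior to be much narrower than its distance to the truth.

**Theorem 2.3.** *Assume $\delta_n=o(\eta_n)$, so that $u_{L_n}=o(\eta_n)$. There are a pair in $\mathcal B_s(A)\times\mathcal G_\nu(A)$, an infinite set $\mathcal N$ of sample sizes and deterministic laws $Q_n$ such that, along $\mathcal N$,*
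$$d_H(Q_n,P^0)\ge c\,\eta_n\qquad\text{and}\qquad \Pi_n\{d_H(P_{f,g},Q_n)\le Cu_{L_n}\mid\mathbf Y\}\to1\ \text{ in probability.}$$

Consider a Hellinger credible ball of fixed level whose radius is at most twice the smallest possible. With probability tending to one along $\mathcal N$, its radius is $O(u_{L_n})$ and its centre is within $O(u_{L_n})$ of $Q_n$. It then misses $P^0$, even after inflation by a factor $o(\eta_n/u_{L_n})$. For the adaptive prior of [6], this includes every factor $n^b$ with $b<1/(4r+4)$.

#### 2.3.3. Posterior contraction with a known shape

One might expect the point mass at $f^0$ to be the best prior on the shape. Let $\Pi^*=\delta_{f^0}\otimes D_\alpha$.

**Theorem 2.4.** *Assume that $|\theta^0_k|^2+|\theta^0_{-k}|^2\asymp k^{-2s-1}$ for $k\ge1$, and that $g^0$ has a square integrable density. Put $\epsilon_n^*=(\log n/n)^{(2s+1)/(4s+4)}$. There are $c,C>0$, depending on $f^0$, $g^0$ and $\alpha$, such that*
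$$\Pi^*\big\{c\,\epsilon_n^*\le d_H(P_{f^0,g},P^0)\le C\epsilon_n^*\ \big|\ \mathbf Y\big\}\longrightarrow1\quad\text{in probability.}$$

No further smoothness of $g^0$ improves this rate. Moreover, $\frac r{2r+a}>\frac{2s+1}{4s+4}$ is equivalent to $a<\frac{2r}{2s+1}$. Theorem 2.1 therefore gives the following.

**Corollary 2.** *Let $f^0$ be as in Theorem 2.4, and let $g^0\in\mathcal G_\nu(A)$ with $\nu>1/2$. Take $\mu\le1/2$ and $a$ in the nonempty interval $(1,2r/(2s+1))$. Then the posterior under $\Pi_n$ contracts faster, by a power of $n$, than the posterior under $\Pi^*$.*

The proof shows why. The atoms of a Dirichlet process are visible through the high frequencies of the true shape, and a sieve prior is free to delete these frequencies.

## 3. Proof of Theorem 2.1

We study the posterior given the cut-off, and then the posterior of the cut-off. Propositions 3.1 to 3.3 are proved in Appendix B. We set
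$$R^2=2A^2+4,\qquad \beta=\frac{4s}{4s+1}.$$
The definitions give
$$L_n^{-r}\asymp\eta_n,\qquad\psi(L_n)\asymp n\eta_n^2,\qquad L_n=o(n^{1/3}),\qquad \kappa t^\beta=nt^2(\delta_n/t)^{2-\beta}.\tag{3.1}$$
Since $a>1$, for every $C$ there is $C'$ such that
$$C\ell\log^2n\le\tfrac{c_2}2\psi(\ell)+(\log n)^{C'}\qquad\text{for all }\ell\ge1.\tag{3.2}$$

### 3.1. Hellinger and $\chi^2$ neighbourhoods

We use the pseudo-distance
$$\Delta(f,g;f',g')=\big\|p_{\sqrt3f,g}-p_{\sqrt3f',g'}\big\|_{L^2(\gamma)} .$$
To a shape $f$ we attach the nonnegative sequences
$$v_k=3\big(|\theta_k|^2+|\theta_{-k}|^2\big),\qquad b(f)=\sum_{j\ge0}\frac{v^{*j}}{j!},$$
where $*$ is convolution on $\mathbb Z$. The Wasserstein distance on the circle is $W_1$.

**Proposition 3.1.** *If $\|f\|,\|f'\|\le R$, then*
$$d_H^2(P_{f,g},P_{f',g'})\le\chi^2(P_{f,g}\,\|\,P_{f',g'})\le e^{3R^2}\Delta^2(f,g;f',g'),\tag{3.3}$$
$$\Delta(f,g;f',g')\lesssim\|f-f'\|+\Big(W_1(g,g')\sum_k|k||\theta_k|^2\Big)^{1/2},\tag{3.4}$$
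$$\Delta^2(f,g;f,g')=\sum_kb_k(f)\,|\hat g_k-\hat g'_k|^2.\tag{3.5}$$
*If $f\in\mathcal B_s(A)$, then $\sum_{|k|\ge x}b_k(f)\lesssim x^{-2s}$. If also $v_k\lesssim|k|^{-2s-1}$, then $b_k(f)\lesssim|k|^{-2s-1}$.*

The next bound is the source of the index $r$.

**Proposition 3.2.** *If $(f^0,g^0)\in\mathcal B_s(A)\times\mathcal G_\nu(A)$, then $\chi^2(P^0\|P^0_\ell)\lesssim\ell^{-2r}$. If moreover $g^0$ is uniform and $|\theta_k^0|^2\lesssim|k|^{-2s-1}$, then $\chi^2(P^0\|P^0_\ell)\lesssim\ell^{-4s-1}$.*

### 3.2. Entropy and prior mass estimates

**Proposition 3.3.** *Let $1\le\ell\le n$.*

(i) *The laws $P_{f,g}$ with $f=f_\ell$, $\|f\|\le R$ and $g$ arbitrary can be covered by $e^{C\ell\log^2n}$ Hellinger balls of radius $1/n$.*

(ii) *If $g^*$ is supported on $J\le n^2$ points, then $D_\alpha\{W_1(g,g^*)\le2n^{-4}\}\ge e^{-CJ\log n}$.*

(iii) *For $f^0\in\mathcal B_s(A)$ and any $g^0$,*
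$$(\pi_\ell\otimes D_\alpha)\big\{\chi^2(P^0_\ell\|P_{f,g})\le1/n\big\}\ge\exp\big(-\kappa\|f^0_\ell\|^2-C\ell\log^2n\big).$$

### 3.3. The effect of shrinkage

The factor $e^{-\kappa\|f_\ell^0\|^2}$ above is very small. We show that the nearby competitors of the truth pay almost the same factor.

**Lemma 3.1.** *For $f^0\in\mathcal B_s(A)$ and arbitrary $g^0,f,g$,*
$$\|f^0\|^2-\|f\|^2\le C\,d_H(P_{f,g},P^0)^\beta .$$

*Proof.* We may assume $\|f\|\le A$. The statistic
$$T_K=\sum_{|k|\le K}(|y_k|^2-1)$$
has mean $\|f_K\|^2$ and variance $2K+1+2\|f_K\|^2$ under $P_{f,g}$, whatever $g$ is. Write $h=d_H(P_{f,g},P^0)$. By (A.1),
$$\|f^0\|^2-\|f\|^2\le A^2K^{-2s}+\|f^0_K\|^2-\|f_K\|^2\le A^2K^{-2s}+C\sqrt K\,h .$$
Take $K=\lceil h^{-2/(4s+1)}\rceil$, or let $K\to\infty$ if $h=0$. ∎

Under $\pi_\ell$, the variable $\exp((1-1/n)\kappa\|f\|^2)$ has mean $n^{2\ell+1}$. Since $\kappa\le n$, Markov's inequality gives
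$$\pi_\ell(\|f\|^2\ge x)\le Cn^{2\ell+1}e^{-\kappa x}\qquad\text{for all }x\le A^2+1.\tag{3.6}$$
Combining this with Lemma 3.1 and (3.2), we obtain
$$\Pi_n\{d_H(P_{f,g},P^0)\le t\}\le\exp\big(-\kappa\|f^0\|^2+C\kappa t^\beta+(\log n)^C\big).\tag{3.7}$$

**Remark 3.1.** Let $f^0\ne0$ and $\mu>0$. By (3.7), a neighbourhood of radius $t\to0$ can have prior mass at least $e^{-Cnt^2}$ only if $t\gtrsim\sqrt{\kappa/n}$. For $\mu=1/4$ this is the ceiling $n^{-3/8}$. No sharper entropy bound could remove it within [10, Theorem 2.1].

### 3.4. The posterior given the cut-off

Define the rescaled measure $\bar\pi_\ell=e^{\kappa\|f^0_\ell\|^2}\,\pi_\ell\otimes D_\alpha$, and put
$$Z_\ell(B)=\int_B\prod_{j=1}^n\frac{p_{f,g}}{p_{f_\ell^0,g^0}}(Y_j)\,d\bar\pi_\ell(f,g).$$
Let $Z_\ell$ be the total mass. The posterior given $\ell$ is $Z_\ell(\cdot)/Z_\ell$.

**Proposition 3.4.** *There are constants $C,M$ such that the following hold with probability tending to one, uniformly over $f^0\in\mathcal B_s(A)$ and $g^0$:*

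(a) *$Z_\ell\ge e^{-C\ell\log^2n}$ for all $\ell\le n$;*

(b) *$Z_\ell\le e^{Cnu_\ell^2}$ for all $\ell\ge1$;*

(c) *$Z_\ell\{d_H(P_{f,g},P^0_\ell)>Mu_\ell\}\le2Z_\ell/n$ for all $\ell\le n^{1/3}\vee(\kappa/\log^3n)$.*

*Proof.* The measure $Z_\ell(\cdot)$ depends only on the observed coefficients with $|k|\le\ell$. These have the same law under $P^0$ and $P^0_\ell$. For each $\ell$ we may therefore compute probabilities under $P_\ell^0$, and in particular $EZ_\ell(B)=\bar\pi_\ell(B)$. Write $h=d_H(P_{f,g},P_\ell^0)$.

**Point 1: proof of (a).** Apply Proposition 3.3(iii) and (A.3) with $z=n^{-2}$. Then take a union bound over $\ell\le n$.

**Point 2: distant shapes of bounded norm.** We have $f^0_\ell\in\mathcal B_s(A)$. For $M\ge1$ and $t\ge Mu_\ell$, Lemma 3.1, (3.6) and (3.1) give
$$\bar\pi_\ell(h\le2t)\le Cn^{2\ell+1}e^{C\kappa t^\beta}\le e^{Cnt^2/M},\tag{3.8}$$
with $C$ independent of $M$.

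Let $\ell\le n$ and $S_t=\{\|f\|\le R,\ t<h\le2t\}$. Proposition 3.3(i) and (A.2) provide a test $\phi_t$ with
$$E\phi_t\le e^{C\ell\log^2n-c_0nt^2},\qquad E\big[(1-\phi_t)Z_\ell(S_t)\big]\le e^{Cnt^2/M-c_0nt^2}.$$
For large $M$, both bounds are at most $e^{-c_0nt^2/2}$. Hence $Z_\ell(S_t)\le e^{-c_0nt^2/4}$, except with probability $2e^{-c_0nt^2/4}$.

Take $t=2^iMu_\ell$ for $i\ge0$, so that $nt^2\ge4^iM^2\ell\log^2n$. The exceptional probabilities, summed over $i$ and $\ell$, tend to zero. For large $M$ we obtain, using (a),
$$Z_\ell(\|f\|\le R,\ h>Mu_\ell)\le2e^{-c_0M^2\ell\log^2n/4}\le\min(1,Z_\ell/n)\qquad(\ell\le n).\tag{3.9}$$

**Point 3: proof of (b).** By (3.6),
$$\bar\pi_\ell(\|f\|>R)\le Cn^{2\ell+1}e^{-\kappa}.\tag{3.10}$$
Together with (3.8), this shows that the complement of the set in (3.9) has $\bar\pi_\ell$-mass at most $e^{Cnu_\ell^2}$. For $\ell>n$, the whole space has mass at most $e^{A^2\ell}\le e^{Cnu_\ell^2}$. Markov's inequality with the factor $n\ell^2$, a union bound and (3.9) give (b).

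**Point 4: shapes of large norm.** For each $\ell$ in the range of (c), we construct a test $\phi_\ell$ such that $\sum_\ell E\phi_\ell\to0$ and
$$E\big[(1-\phi_\ell)Z_\ell(\|f\|>R)\big]\le Cn^{2\ell+1}e^{-\ell\log^3n}.\tag{3.11}$$
If $\ell\le\kappa/\log^3n$, take $\phi_\ell=0$ and use (3.10).

Otherwise $\ell\le n^{1/3}$. Reject when the sample mean of $T_\ell$ exceeds $A^2+1$. Chebyshev's inequality gives $E\phi_\ell\le C\ell/n$, and these bounds sum to $O(n^{-1/3})$. For $0\le z\le1$,
$$E_{f,g}\big[e^{-z(|y_k|^2-1)}\,\big|\,\tau\big]=\frac{e^z}{1+z}\,e^{-z|\theta_k|^2/(1+z)}\le e^{z^2/2-z|\theta_k|^2/2}.$$
Take $z=1/(2\ell+1)$. If $f=f_\ell$ and $\|f\|^2>R^2=2A^2+4$, the probability of acceptance is at most
$$\exp\Big(n\big[z(A^2+1)+\tfrac12(2\ell+1)z^2-z(A^2+2)\big]\Big)=e^{-n/(4\ell+2)}\le e^{-\ell\log^3n}.$$
With (3.10), this proves (3.11).

Markov's inequality and (a) now give $Z_\ell(\|f\|>R)\le Z_\ell/n$ for all $\ell$ in the range, with probability tending to one. Adding (3.9) proves (c). ∎

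### 3.5. The posterior of the cut-off

*Proof of Theorem 2.1.* Let $h_\ell=d_H(P^0_\ell,P^0)$ and $\Lambda_\ell=\prod_j(dP^0_\ell/dP^0)(Y_j)$. The posterior probability of $\ell$ is proportional to
$$w_\ell=\lambda(\ell)\,Z_\ell\,\Lambda_\ell\,e^{\kappa\|f^0-f^0_\ell\|^2}.\tag{3.12}$$
The bounds on random quantities below hold with probability tending to one, uniformly over the class.

By (A.3), $\Lambda_{L_n}\ge n^{-1}\exp(-n\chi^2(P^0\|P^0_{L_n}))$. Propositions 3.2 and 3.4(a) then give
$$w_{L_n}\ge e^{-Cn\eta_n^2}.$$

Since $E\Lambda_\ell^{1/2}\le e^{-nh_\ell^2/2}$, we have $\Lambda_\ell\le n^2\ell^4e^{-nh_\ell^2}$ for all $\ell$ simultaneously. Lemma 3.1, applied to $(f,g)=(f^0_\ell,g^0)$, and (3.1) give
$$\kappa\|f^0-f^0_\ell\|^2\le C\kappa h_\ell^\beta\le\tfrac12nh_\ell^2+C'n\delta_n^2.\tag{3.13}$$
Using Proposition 3.4(b) and (3.2), we get
$$w_\ell\le\exp\big(Cn\epsilon_n^2-c\,[\psi(\ell)+nh_\ell^2]\big)\qquad\text{for all }\ell.$$
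The series $\sum_\ell e^{-c\psi(\ell)/2}$ converges. Hence, for a large constant $M_1$,
$$\Pi_n(\ell\in I_n\mid\mathbf Y)\to1,\qquad I_n=\{\ell:\ \psi(\ell)+nh_\ell^2\le M_1n\epsilon_n^2\}.\tag{3.14}$$

We check that $I_n$ lies in the range of Proposition 3.4(c).

- If $\epsilon_n=\eta_n$, then $\ell\lesssim L_n=o(n^{1/3})$ on $I_n$.
- If $\epsilon_n=\delta_n$, then $\kappa\ge n\delta_n^2\ge n\eta_n^2$, which exceeds a positive power of $n$. Thus $\ell\lesssim\kappa^{1/a}=o(\kappa/\log^3n)$ on $I_n$.

So $d_H(P_{f,g},P^0_\ell)\le Mu_\ell$ with posterior probability tending to one. On $I_n$ we have $h_\ell\lesssim\epsilon_n$, and also $u_\ell\lesssim\epsilon_n$ by (3.2). The triangle inequality completes the proof. ∎

## 4. Lower bounds and examples

### 4.1. Proof of Theorem 2.2

Both $\eta_n$ and $\delta_n$ are products of a power of $n$ and a power of $\log n$. Hence one of them is at least as large as the other for all large $n$. Below, $\varepsilon>0$ is any sufficiently small constant.

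**Case 1: $\eta_n\ge\delta_n$.** Take
$$f^0(x)=\varepsilon\sum_{j\ge0}2^{-js}e^{2\pi i2^jx}.$$
If $\nu=0$, let $g^0$ be the point mass at $0$. If $\nu>0$, let it have density
$$1+\varepsilon\sum_{j\ge0}2^{-j\nu}\cos(2\pi2^jx).$$
This pair belongs to $\mathcal B_s(A)\times\mathcal G_\nu(A)$.

Let $f=f_\ell$, and let $k$ be the power of $2$ in $(\ell,2\ell]$. The statistics $\operatorname{Re}y_k$ and $|y_k|^2-1$ are centred under $P_{f,g}$. Under $P^0$ their means are $\theta^0_k\hat g^0_k\asymp k^{-s-\nu}$ and $|\theta_k^0|^2\asymp k^{-2s}$. Their second moments are bounded under both laws. By (A.1),
$$d_H(P_{f,g},P^0)\gtrsim\ell^{-r}\qquad\text{for every }f=f_\ell\text{ and every }g.\tag{4.1}$$
By (3.14), the posterior concentrates on $\ell\le CL_n$. Since $L_n^{-r}\asymp\epsilon_n$, the theorem follows in this case.

**Case 2: $\delta_n\ge\eta_n$.** Let $g^0$ be uniform, and take
$$f^0(x)=\varepsilon\sum_{k\ge1}k^{-s-1/2}e^{2\pi ikx}.$$
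Put $K=\lceil K_0(n/\kappa)^{1/(2s+1)}\rceil$, with $K_0$ a large constant. Since $r\le2s$,
$$K\asymp\delta_n^{-2/(4s+1)}\lesssim L_n^{2r/(4s+1)}\le L_n^\beta .$$
Therefore $\psi(K)+K\log^2n=o(n\delta_n^2)$.

We have $\|f^0-f_K^0\|^2\ge cK^{-2s}$. Insert this in (3.12), together with Proposition 3.4(a), (A.3) and the second part of Proposition 3.2. With probability tending to one,
$$\log w_K\ge c\kappa K^{-2s}-CnK^{-4s-1}-o(n\delta_n^2),$$
where $c$ and $C$ do not depend on $K_0$. For large $K_0$, the second term is at most half the first. Also $\kappa K^{-2s}\asymp n\delta_n^2$. Thus, for some $c'>0$,
$$e^{\kappa\|f^0\|^2}\int\prod_j\frac{dP_{f,g}}{dP^0}(Y_j)\,d\Pi_n=\sum_\ell w_\ell\ge e^{c'n\delta_n^2}.$$

Now restrict the integral on the left to $\{d_H(P_{f,g},P^0)\le m\delta_n\}$. By (3.7) and (3.1), the expectation of the restricted expression is at most
$$\exp\big(Cm^\beta n\delta_n^2+(\log n)^C\big).$$
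Choose $m$ with $Cm^\beta<c'/2$ and apply Markov's inequality. ∎

### 4.2. Proof of Theorem 2.3

Take the pair of Case 1. The law $P^0_\ell$ is constant on each block $B_j=\{2^j\le\ell<2^{j+1}\}$. By (3.14) and (4.1), every $\ell\in I_n$ satisfies $\ell\asymp L_n$. So, for $n\in[N,2N]$, the blocks that meet $I_n$ have indices in a set $\mathcal J_N$ of bounded cardinality, with $2^j\asymp L_N$. We find sample sizes at which a single block wins.

Let $j\in\mathcal J_N$ and $\ell\in B_j$. Proposition 3.4(a),(b) gives $\log Z_\ell=o(n\eta_n^2)$, uniformly in $\ell$ and with probability tending to one. Proposition 3.2 and the first inequality in (3.13) give
$$\kappa\|f^0-f^0_\ell\|^2\lesssim\kappa\eta_n^\beta=o(n\eta_n^2).$$

Put $\mathcal K_j=\mathrm{KL}(P^0\|P^0_{2^j})$. The inequality $\log^2x\le(x-1)^2/x$ gives
$$\operatorname{Var}(\log\Lambda_{2^j})\le n\chi^2(P^0\|P^0_{2^j})\lesssim n\eta_n^2.$$
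Consequently,
$$\log\sum_{\ell\in B_j}w_\ell=F_j(n)+o_P(n\eta_n^2),\qquad F_j(n)=\log\lambda(B_j)-n\mathcal K_j .$$

For $j<j'$, the ratio $dP^0_{2^{j'}}/dP^0_{2^j}$ involves only the frequencies $|k|\le2^{j'}$. Hence
$$\mathcal K_j-\mathcal K_{j'}=\mathrm{KL}(P^0_{2^{j'}}\|P^0_{2^j})\ge d_H^2(P^0_{2^{j'}},P^0_{2^j})\gtrsim2^{-2j'r}.$$
The last step is the argument for (4.1), applied at the frequency $2^{j'}$.

For distinct $j,j'\in\mathcal J_N$, the function $F_j-F_{j'}$ is therefore affine, with slope at least $c\eta_N^2$ in absolute value. There are boundedly many such functions. So some integer $n\in[N,2N]$ lies at distance at least $cN$ from all their zeros. At this $n$, one value $F_{j^*}(n)$ exceeds all the others by $cn\eta_n^2$.

Let $\mathcal N$ consist of one such $n$ for each large $N$ of the form $4^i$. Along $\mathcal N$, the posterior concentrates on the block $B_{j^*}$. Take $Q_n=P^0_{2^{j^*}}$, and apply Theorem 2.1 and (4.1). ∎

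### 4.3. Proof of Theorem 2.4

Here constants may depend on $f^0$ and $g^0$, and $A$ is chosen so that $f^0\in\mathcal B_s(A)$. Put
$$J=\big\lceil(n/\log n)^{1/(2s+2)}\big\rceil,\qquad S=\sum_k|\hat g^0_k|^2\in[1,\infty).$$
Then $(\epsilon_n^*)^2\asymp J^{-2s-1}$ and $n(\epsilon_n^*)^2\asymp J\log n$.

The Fejér kernel $\Phi_N(t)=\sum_{|k|<N}(1-|k|/N)e^{2\pi ikt}$ is nonnegative, and $\Phi_N(0)=N$. For every probability measure $g$ and every integer $q$,
$$\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)|\hat g_{q+k}|^2=\iint e^{-2\pi iq(t-t')}\,\Phi_N(t-t')\,g(dt)g(dt').\tag{4.2}$$
In particular, the left side is largest at $q=0$.

**Point 1: the marginal likelihood.** By Carathéodory's theorem, some $g^*$ with at most $4J+1$ atoms has $\hat g^*_k=\hat g^0_k$ for $|k|\le2J$. Formula (4.2) with $N=2J$ gives $\sum_{|k-q|\le J}|\hat g_k^*|^2\le2S$ for every $q$. Splitting the frequencies into blocks of length $J$ and using Proposition 3.1, we get
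$$\Delta^2(f^0,g^0;f^0,g^*)\lesssim\sum_{|k|>2J}|k|^{-2s-1}|\hat g^*_k-\hat g_k^0|^2\lesssim\sum_{i\ge2}(iJ)^{-2s-1}\lesssim J^{-2s-1}.$$
By (3.3), (3.4), Proposition 3.3(ii) and (A.3), with probability tending to one,
$$\int\prod_j\frac{dP_{f^0,g}}{dP^0}(Y_j)\,D_\alpha(dg)\ge e^{-CJ\log n}.\tag{4.3}$$

**Point 2: the number of atoms.** Let $J'=MJ$ for a large integer $M$. Let $G_n$ be the set of measures that put mass at least $1-n^{-4}$ on some $J'$ points.

In the stick-breaking representation [17], minus the logarithm of the mass left after $J'$ steps is a sum of $J'$ independent exponential variables of rate $|\alpha|$. Hence
$$D_\alpha(G_n^c)\le\frac{(4|\alpha|\log n)^{J'}}{J'!}\le\exp\Big(-\frac{J'\log n}{2s+3}\Big).$$
For large $M$, this bound, (4.3) and Fubini's theorem give $\Pi^*(G_n\mid\mathbf Y)\to1$.

**Point 3: the upper bound.** Round the atoms and their weights, and apply (3.3) and (3.4). This covers $\{P_{f^0,g}:g\in G_n\}$ by $e^{CJ'\log n}$ Hellinger balls of radius $1/n$. Use the test (A.2) with $t$ a large multiple of $\epsilon_n^*$. Together with (4.3), it shows that the posterior mass of $G_n\cap\{d_H(P_{f^0,g},P^0)>t\}$ tends to zero.

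**Point 4: the lower bound.** Let $g\in G_n$. The squared masses of its atoms sum to at least $1/(2J')$. Formula (4.2), with $q=0$ and $N=\lceil8SJ'\rceil$, gives
$$\sum_{|k|<N}|\hat g_k|^2\ge\frac N{2J'}\ge4S.$$
By the triangle inequality and symmetry in $k$, it follows that $\sum_{1\le k<N}|\hat g_k-\hat g^0_k|^2\ge S/2$.

Apply (A.1) to the statistics $\operatorname{Re}\langle x,y\rangle$ with $\|x\|=1$, whose second moments are bounded. Optimising over $x$ gives
$$d_H^2(P_{f^0,g},P^0)\gtrsim\sum_k|\theta_k^0|^2\,|\hat g_k-\hat g_k^0|^2\gtrsim N^{-2s-1}\asymp(\epsilon_n^*)^2.$$
This holds on all of $G_n$, so Point 2 completes the proof. ∎

## 5. Concluding remarks

For the priors considered here, the worst-case Hellinger rate is the larger of two biases. One is produced by the tail of $\lambda$, and the other by the variance $\xi_n^2$. The Dirichlet process adds nothing to this order, because a shape of degree $\ell$ needs only $O(\ell\log n)$ atoms. It becomes the limiting factor in Theorem 2.4, where the shape cannot be truncated.

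Our results concern the law of a curve at a fixed noise level. They do not address the recovery of $f^0$ and $g^0$, nor the log-Gaussian prior of [6]. We have also left out the boundary case $a=1$, where the prior cost of a frequency and its entropy differ only by logarithmic factors. Finally, it would be interesting to know whether a Gaussian series prior on the shape, which has no cut-off, suffers the slowdown of Theorem 2.4.

## Appendix A. Distances and tests

We write $\chi^2(P\|Q)=\int(dP/dQ-1)^2dQ$, so that $d_H^2\le\mathrm{KL}\le\chi^2$.

**Moments.** For a real statistic $T$, the Cauchy–Schwarz inequality gives
$$|E_PT-E_QT|\le d_H(P,Q)\big(2E_PT^2+2E_QT^2\big)^{1/2}.\tag{A.1}$$

**Tests** (Le Cam and Birgé; see [12, Appendix D]). There is a universal $c_0>0$ with the following property. Suppose that $\mathcal Q\subset\{Q:d_H(Q,P)>t\}$ is covered by $N$ Hellinger balls of radius $t/4$. Then some test $\phi$ with values in $\{0,1\}$ satisfies
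$$P^{\otimes n}\phi\le Ne^{-c_0nt^2},\qquad\sup_{Q\in\mathcal Q}Q^{\otimes n}(1-\phi)\le e^{-c_0nt^2}.\tag{A.2}$$

**Marginal likelihoods.** Let $\Pi$ be a prior, and let $B$ be a set of laws equivalent to $P$ on which $\chi^2(P\|Q)\le x$. For $z>0$,
$$P^{\otimes n}\Big(\int_B\prod_j\frac{dQ}{dP}(Y_j)\,\Pi(dQ)<z\,e^{-nx}\,\Pi(B)\Big)\le z.\tag{A.3}$$
Indeed, by Jensen's inequality, the reciprocal of the average likelihood ratio over $B$ has mean at most $(1+x)^n$.

**Hypercontractivity** [15]. The Ornstein–Uhlenbeck operator $U$ with correlation $1/\sqrt3$ satisfies $\|UF\|_{L^4(\gamma)}\le\|F\|_{L^2(\gamma)}$. It maps $e_{\sqrt3x}$ to $e_x$.

**Carathéodory's theorem.** Every probability measure on the circle shares its Fourier coefficients of order $|k|\le N$ with a probability measure supported on at most $2N+1$ points.

## Appendix B. Tools for the proof of Theorem 2.1

*Proof of Proposition 3.1.* Gaussian integration gives
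$$\int e_xe_{x'}\,d\gamma=e^{2\operatorname{Re}\langle x,x'\rangle},\qquad\|1/e_x\|_{L^2(\gamma)}=e^{3\|x\|^2}.$$
Write $p=p_{f,g}$ and $p'=p_{f',g'}$. By convexity, $\|1/p'\|_2\le e^{3R^2}$. The Cauchy–Schwarz inequality and hypercontractivity give
$$\int\frac{(p-p')^2}{p'}\,d\gamma\le\|1/p'\|_2\,\|p-p'\|_4^2\le e^{3R^2}\Delta^2.$$
This proves (3.3).

For $\|x\|,\|x'\|\le R$,
$$\|e_{\sqrt3x}-e_{\sqrt3x'}\|_2^2=\big(e^{3\|x\|^2}-e^{3\|x'\|^2}\big)^2+2e^{3\|x\|^2+3\|x'\|^2}\big(1-e^{-3\|x-x'\|^2}\big)\lesssim\|x-x'\|^2 .$$
Also $\|\theta\bullet t-\theta\bullet t'\|^2\le4\pi|t-t'|\sum_k|k||\theta_k|^2$. Integrating over an optimal coupling of $g$ and $g'$ proves (3.4).

Let $\Gamma_f(t)=\sum_kv_ke^{2\pi ikt}$. The inner product of $e_{\sqrt3\theta\bullet t}$ and $e_{\sqrt3\theta\bullet t'}$ is $e^{\Gamma_f(t-t')}$, and the Fourier coefficients of $e^{\Gamma_f}$ are the $b_k(f)$. This proves (3.5).

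Finally, let $V=\sum_kv_k=6\|f\|^2$. If $j$ integers sum to $k$, one of them has modulus at least $|k|/j$. Hence, for $x>0$ and $k\ne0$,
$$\sum_{|k|\ge x}b_k\le\sum_{j\ge1}\frac{jV^{j-1}}{j!}\sum_{|i|\ge x/j}v_i,\qquad b_k\le\sum_{j\ge1}\frac{jV^{j-1}}{j!}\max_{|i|\ge|k|/j}v_i .$$
Both remaining claims follow, since $\sum_jj^{2s+2}V^{j-1}/j!<\infty$. ∎

*Proof of Proposition 3.2.* Let $v$ be attached to $f^0$. Put $\Gamma=\Gamma_{f_\ell^0}$ and $H=\Gamma_{f^0}-\Gamma$. Low and high frequencies are orthogonal, so
$$\Delta^2(f^0,g^0;f^0_\ell,g^0)=\iint\big(e^{\Gamma+H}-e^{\Gamma}\big)(t-t')\,g^0(dt)g^0(dt').$$
The functions $\Gamma$ and $H$ are real and bounded by $6A^2$. Therefore $e^{\Gamma+H}-e^\Gamma\le e^\Gamma H+CH^2$, and
$$\Delta^2\le\sum_{|k|>\ell}v_k\sum_jb_j(f^0_\ell)\,|\hat g^0_{k+j}|^2+C\iint H^2(t-t')\,g^0(dt)g^0(dt').\tag{B.1}$$

The last term is $O(\ell^{-4s})$, since $\|H\|_\infty\le\sum_{|k|>\ell}v_k\lesssim\ell^{-2s}$. In the inner sum, the indices $|j|\ge\ell/2$ contribute $O(\ell^{-2s})$ by Proposition 3.1. The other indices satisfy $|k+j|\ge\ell/2$ and contribute $O(\ell^{-2\nu})$. Thus $\Delta^2\lesssim\ell^{-2r}$.

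Under the additional assumptions, (B.1) becomes
$$\Delta^2\le\sum_{|k|>\ell}v_k\big(b_{-k}(f^0_\ell)+Cv_k\big)\lesssim\ell^{-2s}\max_{|k|>\ell}v_k\lesssim\ell^{-4s-1}.$$
In both cases we conclude with (3.3). ∎

*Proof of Proposition 3.3.* Let $N=\ell\lceil\log n\rceil$. If $f=f_\ell$ and $\|f\|\le R$, then $v^{*j}$ is supported in $[-j\ell,j\ell]$. Hence
$$\sum_{|k|>N}b_k(f)\le\sum_{j>\log n}\frac{(6R^2)^j}{j!}\le n^{-5}.$$
By Carathéodory's theorem and (3.5), every $g$ admits a measure $g^*$ supported on at most $2N+1$ points such that
$$\Delta(f,g;f,g^*)\le n^{-2}.\tag{B.2}$$

(i) Rounding the atoms and their weights gives an $n^{-4}$-net for $W_1$ of all such measures, with $e^{CN\log n}$ elements. The shapes have an $n^{-2}$-net with $e^{C\ell\log n}$ elements. Since $\sum_k|k||\theta_k|^2\le nR^2$, the bounds (3.3), (3.4) and (B.2) give a Hellinger error $O(n^{-3/2})$.

(ii) Cut the circle into $n^4$ equal arcs. Let $E_1,\dots,E_{J_0}$, with $J_0\le J$, be the arcs charged by $g^*$, and let $E_0$ be the rest of the circle. Put $q_i=g^*(E_i)$. Under $D_\alpha$,
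$$g(E_i)=\frac{X_i}{\sum_jX_j},$$
where the $X_i$ are independent Gamma variables of shape $\alpha(E_i)$.

Consider the event that $q_i\le X_i\le q_i+n^{-7}$ for all $i\ge0$. On this event $g(E_i)\ge(1-n^{-4})q_i$ for every $i$, so $W_1(g,g^*)\le2n^{-4}$. For $i\ge1$ we have $\alpha(E_i)\asymp n^{-4}$, and the density of $X_i$ is at least $cn^{-4}$ on $(0,2]$. Also $P(X_0\le n^{-7})\gtrsim n^{-7|\alpha|}$. The event therefore has probability at least $e^{-CJ\log n}$.

(iii) Choose $g^*$ as in (B.2) for the pair $(f^0_\ell,g^0)$. Consider the pairs with $f=f_\ell$ and
$$\max_{|k|\le\ell}|\theta_k-\theta_k^0|\le n^{-2},\qquad W_1(g,g^*)\le2n^{-4}.$$
They satisfy $\|f-f^0_\ell\|\le1/n$. By (3.3), (3.4) and (B.2), they also satisfy $\chi^2(P^0_\ell\|P_{f,g})\lesssim n^{-2}$.

Since $1\le\kappa\le n$, we have $\kappa\|f\|^2\le\kappa\|f_\ell^0\|^2+C$ on this set. The condition on $f$ thus has $\pi_\ell$-probability at least $n^{-4(2\ell+1)}e^{-\kappa\|f^0_\ell\|^2-C}$. By (ii), the condition on $g$ has probability at least $e^{-C\ell\log^2n}$. ∎

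## References

[1] E. Abbe, T. Bendory, W. Leeb, J. Pereira, N. Sharon and A. Singer. Multireference alignment is easier with an aperiodic translation distribution. *IEEE Trans. Inform. Theory* 65 (2019).

[2] O. Al-Ghattas, A. Little, D. Sanz-Alonso and M. Sweeney. Functional multi-reference alignment via deconvolution. arXiv:2506.12201.

[3] J. Arbel, G. Gayraud and J. Rousseau. Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Stat.* 40 (2013).

[4] A. Bandeira, P. Rigollet and J. Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.

[5] J. Bigot and S. Gadat. A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann. Statist.* 38 (2010), 2422–2464.

[6] D. Bontemps and S. Gadat. Bayesian posterior consistency and contraction rates in the Shape Invariant Model. arXiv:1212.5429. Theorem numbers refer to this preprint. See also: Bayesian methods for the Shape Invariant Model, *Electron. J. Stat.* 8 (2014), 1522–1568.

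[7] I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2 (2008).

[8] Z. Dou, Z. Fan and H. Zhou. Rates of estimation for high-dimensional multi-reference alignment. arXiv:2205.01847.

[9] F. Gao and A. van der Vaart. Posterior contraction rates for deconvolution of Dirichlet–Laplace mixtures. *Electron. J. Stat.* 10 (2016).

[10] S. Ghosal, J. K. Ghosh and A. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.* 28 (2000).

[11] S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29 (2001).

[12] S. Ghosal and A. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference.* Cambridge University Press, 2017.

[13] P. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Statist. Data Anal.* 115 (2017).

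[14] B. Knapik, A. van der Vaart and J. van Zanten. Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39 (2011).

[15] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12 (1973).

[16] J. Rousseau and B. Szabó. Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* 48 (2020).

[17] J. Sethuraman. A constructive definition of Dirichlet priors. *Statist. Sinica* 4 (1994).
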